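\documentclass[reqno]{amsart}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\risk}{\mathcal{R}}
\DeclareMathOperator{\dt}{dt}

\title[Sound verification with bounded memory]{Sound Verification with Bounded Memory: An Exponential Law for Every Lemma Language}
\author{Claude}
\date{Autonomous unpublished manuscript}

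\begin{document}

\begin{abstract}
\noindent\textbf{Theorem.}
Let $f$ be a random sparse ReLU network with one hidden layer, $n$ inputs and $M$ units, where $M$ is a large fixed power of $n$.
A sound verifier that reads one unit at a time and keeps $M^\sigma$ bits between reads needs $2^{(1-\sigma-\varepsilon)n}$ reads to certify $f$.
Input splitting succeeds with $2^{(1-\sigma+\varepsilon)n}$ reads.
The lower bound holds for every abstract domain and every sound inference rule, and it uses no complexity assumption.

We also prove (i) an exponential bound for verifiers that store any number of short lemmas, up to nearly quadratic inference depth, and (ii) a tight lifting theorem, which gives networks that have polynomial resolution proofs and are exponentially hard for every verifier with memory $n^c$.
In proof complexity, these results raise the known bounds for tree-like semantic systems with bounded line size from superpolynomial to exponential, and extend them to two classes of dag-like proofs.
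\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\begin{proposition}[A barrier that does not depend on the method]\label{prop:target}
For all $c,\varepsilon>0$ there is a distribution on ReLU networks $f\colon[-1,1]^n\to\R$ of size $n^{O(1)}$, with one hidden layer, such that $f\ge1$ with high probability and the following holds.
Every sound verifier with $n^c$ bits of memory, in the sense of \textup{(A1)--(A4)} below, with high probability needs time $2^{(1-\varepsilon)n}$ to certify $f>0$.
\end{proposition}

Gokavarapu, Gadde, Rajasekhar and Bhargava \cite{GGRB} assert that exponential cost is a property of the verification problem and not of any one verifier.
Their argument concerns procedures that inspect affine pieces.
Verification is coNP-complete \cite{Katz}, so the assertion for all algorithms would imply $\mathsf P\ne\mathsf{NP}$.

Most unconditional results therefore fix the form of the certificate.
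There are barriers for single-neuron and multi-neuron relaxations \cite{Salman,MZV}, for semidefinite formulations chosen before the instance \cite{KL,PP}, for cutting planes \cite{FPPR,HP}, and for Lov\'asz--Schrijver proofs \cite{She}.
Each leaves open that a better form of certificate avoids the cost.
We leave the form free and bound only the number of bits.

\medskip
\noindent\textbf{Chosen spine.}
\emph{A state of a sound verifier is a set of excluded inputs.}
A small memory allows few such sets.
With high probability, each of them is adapted to only a few units of a random network.

\subsection{Three gaps in earlier work}

The closest result is due to de Rezende, Engstr\"om, Ghannane and Risse \cite{dREGR}.
They introduced the setting used here: an arbitrary family of boundedly many proof lines, semantic inference, and a random formula.
They proved lower bounds for tree-like proofs of clique formulas, with line size nearly as large as the formula.

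\noindent\textbf{Gap 1: the size of the bound.}
The bounds of \cite{dREGR} are superpolynomial in the formula size.
We obtain exponential bounds for formulas of polynomial size, with the optimal constant in the exponent.

\noindent\textbf{Gap 2: reuse of lemmas.}
A tree-like proof uses each lemma once.
We allow reuse when either memory or depth is bounded.
Bounds up to nearly quadratic depth were known for a particular system, resolution over parities \cite{BC}.

\noindent\textbf{Gap 3: the value of memory.}
Time--space trade-offs for all semantic systems are known when the memory cannot mention all variables \cite{BN}.
Beyond that range they are known for particular systems, such as resolution \cite{BBI}.
It is left open in \cite{dREGR} whether tree-like Frege simulates dag-like Frege when line size is bounded.
We prove a trade-off for every polynomial memory bound, and we show that the simulation fails.

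\subsection{Assumptions}

Write $\Omega=\{-1,1\}^n$ and $t_+=\max\{t,0\}$. Logarithms have base $2$, and $n\ge2$.

\begin{assumption}[(A1) networks]
A \emph{unit} is a nonzero vector $w\in\{-1,0,1\}^n$. A finite list $W$ of units defines
\[
f_W(x)=\sum_{j=1}^n(1-|x_j|)+\sum_{w\in W}\bigl(\langle w,x\rangle-\|w\|_1+1\bigr)_+ .
\]
This network has one hidden layer with $|W|+2n$ ReLUs. It is \emph{safe} if $f_W>0$ on $[-1,1]^n$.
\end{assumption}

\begin{assumption}[(A2) bounded memory]
A \emph{verifier with memory $s$} is a directed graph with at most $2^s$ states, among them a start state and an accepting state.
Each edge is unlabelled or is labelled by a unit, which it \emph{reads}.
An \emph{accepting run} on $W$ is a walk from the start state to the accepting state that reads only units of $W$.
Its \emph{time} is the number of reads.
\end{assumption}

The verifier may thus guess, read units repeatedly and in the best order, and compute for free between reads.

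\begin{assumption}[(A3) soundness]
If the verifier has an accepting run on a list $W$, of any length, then $f_W$ is safe.
\end{assumption}

\begin{assumption}[(A4) order of choice]
The verifier, or the language defined below, is fixed before the network is drawn.
\end{assumption}

\subsection{Main contributions}

Let $\mathcal W(n,k)$ be the law of a list of $M=n2^k$ independent units, each uniform among the units with exactly $k$ nonzero entries.
For $k=\Theta(\log n)$ the network has polynomial size.
It is safe with probability at least $1-(2/e)^n$.

\begin{theorem}[The time--memory law]\label{thm:law}
For each $\varepsilon\in(0,1)$ there is $C$ such that the following holds.
Let $C\log n\le k\le n$, let $0\le\sigma\le1$, and let $W\sim\mathcal W(n,k)$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=24pt]
\item For every sound verifier with memory $2^{\sigma k}$, with probability at least $1-2^{-n}$, every accepting run on $W$ takes time at least $2^{(1-\sigma-\varepsilon)n}$.
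\item If $\sigma\ge\varepsilon$ and $k\le\varepsilon n/4$, some sound verifier with memory $2^{\sigma k}$ accepts $W$ in time at most $2^{(1-\sigma+\varepsilon)n}$, with probability $1-2^{-\Omega(n)}$.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:target} is part (i) with $\sigma$ small and $k$ a large multiple of $\log n$.

The next theorem bounds the size of each lemma and leaves the total memory free.
The \emph{region} of a unit is the subcube $C_w=\{v\in\Omega:\langle w,v\rangle=\|w\|_1\}$.
A \emph{language} is a family $\cF$ of subsets of $\Omega$, called \emph{lines}.
A \emph{derivation} for $W$ is a sequence of lines that ends with $\Omega$.
Each line lies in the region of a unit of $W$, or in the union of two earlier lines, its \emph{premises}.
Lines of the first kind have depth $0$. Any other line has depth one more than its deeper premise.
The depth of the derivation is that of its last line.

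\begin{theorem}[Unlimited memory, bounded depth]\label{thm:depth}
Let $\varepsilon,C,k,W$ be as above, let $0\le\sigma\le1-\varepsilon$, and let $\log|\cF|\le2^{\sigma k}$.
With probability at least $1-2^{-n}$, every derivation for $W$ with $S$ lines and depth $D$ satisfies
\[
\log(4S)\ \ge\ \frac{\varepsilon^2}{144}\cdot\frac{n^2}{n+D}.
\]
\end{theorem}

For the third theorem, let $G$ be an unsatisfiable CNF in $m$ variables, with no empty clause.
Let $\dt(G)$ be the least depth of a decision tree that finds a falsified clause.
Put $q=2^b$ and $n=mb$, and split $v\in\Omega$ into blocks $v^1,\dots,v^m\in\{-1,1\}^b$.
Given tables $g_i\colon\{-1,1\}^b\to\{-1,1\}$, define a list $G_g$ as follows.
For each clause of $G$, with variable set $I$, and each tuple $(a_i)_{i\in I}$ such that $(g_i(a_i))_{i\in I}$ falsifies it, include the unit with region $\{v:v^i=a_i\text{ for }i\in I\}$.
These regions cover $\Omega$, so the network is safe.

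\begin{theorem}[Lifting to every verifier]\label{thm:lift}
Let the tables be independent and uniformly random.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=24pt]
\item For every sound verifier with memory $s$, with probability at least $1-2^{-n}$, every accepting run on $G_g$ takes time at least
\[
\frac18\left(\frac{q}{32n^4(s+n+1)}\right)^{\dt(G)} .
\]
\item If $G$ has width $\omega$ and $s_0\le q$ is a power of two, some sound verifier with memory $O(n(s_0+n))$ accepts every $G_g$ in time at most $s_0^{\,\omega}(2q/s_0)^{\dt(G)}$.
\end{enumerate}
\end{theorem}

\subsection{Methods and their sources}

Binary search along a bounded-space proof is used in \cite{HN}.
Here the search is in effect a dialogue between a holder of the input and a holder of the network, who sends far more bits.
This is the setting of asymmetric communication \cite{Pat,CKLM}.
Lemma~\ref{lem:sample} is a form of the entropy sampling lemma of \cite{NZ,Vad}, and Lemma~\ref{lem:clean} is in the spirit of presampling \cite{Unr}.
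Cutting a derivation into bands of depth adapts the restart argument of \cite{AI}.
The proof of Theorem~\ref{thm:lift} follows the lifting scheme of \cite{RM,GPW,LMMPZ}, with the tables of the index gadget placed in the formula instead of among its variables.
We prove all three theorems in full, using only the inequalities of Hoeffding, Chernoff and Bonami.

\subsection{Plan}
Section~\ref{sec:prelim} turns verifiers into chains of sets.
Sections~\ref{sec:core1}, \ref{sec:core2} and~\ref{sec:core3} prove the three theorems.
Section~\ref{sec:failure} states what is not proved.
Section~\ref{sec:examples} applies the results to shift certificates, branch and bound, and proof systems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Networks and covers}

Let $\mu$ be the uniform measure on $\Omega$.

\begin{lemma}[Safety is covering]\label{lem:cover}
If the regions of $W$ cover $\Omega$, then $f_W\ge1$ on $[-1,1]^n$. Otherwise $f_W$ vanishes at a vertex.
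\end{lemma}

\begin{proof}
Given $x$, choose $v\in\Omega$ with $v_jx_j=|x_j|$ for all $j$.
If $v\in C_w$, then
\[
\langle w,x\rangle-\|w\|_1+1=1-\sum_{j:\,w_j\ne0}(1-|x_j|),
\]
so $f_W(x)\ge1$.
If a vertex $v$ lies in no region, then $\langle w,v\rangle\le\|w\|_1-2$ for all $w\in W$, so $f_W(v)=0$.
\end{proof}

A region is the set of assignments that falsify one clause.
Thus $W$ is a CNF, safety is unsatisfiability, and $\mathcal W(n,k)$ is the usual random $k$-CNF.
A fixed vertex is uncovered with probability $(1-2^{-k})^M\le e^{-n}$. This gives the safety probability stated above.

\subsection{Verification model}

\begin{definition}[Sweep]
A \emph{sweep} of length $\tau$ for $W$ is a sequence of lines $\emptyset=T_0,T_1,\dots,T_\tau=\Omega$ such that each $T_j\setminus T_{j-1}$ lies in the region of a unit of $W$.
The lines need not increase.
\end{definition}

\begin{lemma}[States are sets]\label{lem:states}
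Every sound verifier with memory $s$ determines a language of at most $2^s$ lines in which each accepting run of time $\tau$ yields a sweep of length $\tau$.
Conversely, the sweeps in a language of at most $2^s$ lines are the accepting runs of a sound verifier with memory $s$.
\end{lemma}

\begin{proof}
For a state $u$, let $T(u)$ be the set of $v\in\Omega$ such that every walk from the start state to $u$ reads some $w$ with $v\in C_w$.
The start state has $T=\emptyset$, because of the empty walk.
The accepting state has $T=\Omega$, by (A3) and Lemma~\ref{lem:cover}.
An edge from $u$ to $u'$ gives $T(u')\subseteq T(u)\cup C_w$ if it reads $w$, and $T(u')\subseteq T(u)$ if it is unlabelled.
For $0<j<\tau$, let $T_j$ be the set of the state reached by the $j$th read. This gives a sweep.

For the converse, take the lines as states. Join $T$ to $T'$ by an edge labelled $w$ whenever $T'\subseteq T\cup C_w$.
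The regions read on a walk from $\emptyset$ to $\Omega$ cover $\Omega$.
\end{proof}

A derivation is \emph{tree-like} if each line is a premise of at most one later line.

\begin{lemma}[Tree-like derivations need little memory]\label{lem:tree}
A tree-like derivation in $\cF$ with $\tau\le2^n$ leaves yields a sweep of length at most $\tau$ whose lines are unions of at most $n+1$ members of $\cF$.
\end{lemma}

\begin{proof}
Evaluate the tree recursively, starting with the subtree that has more leaves, and discard premises once they are used.
By induction, at most $\log\tau+1$ lines are held at any time.
Their union grows only at a leaf, and then by a subset of one region.
\end{proof}

\section{Core result I}\label{sec:core1}

We construct a weight on sets that is almost subadditive, large on $\Omega$, and negligible on every subset of a region.
No measure has these properties, since the regions cover $\Omega$.
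The weight is defined only on sets with short descriptions.

\subsection{Few regions are heavy}

\begin{lemma}[One set and one region]\label{lem:sample}
For each $\gamma\in(0,1)$ there is $c>0$ with the following property.
Let $0<\delta<1$, let $\mu(A)\ge2^{-\delta n}$, and put $\theta=2^{-(1-\delta-\gamma)k}$.
If $w$ is a uniform unit with $k$ nonzero entries, then
\[
\Pr\bigl[\mu(A\cap C_w)>\theta\mu(A)\bigr]\ \le\ 3\cdot2^{-k-ck}/\theta .
\]
\end{lemma}

\begin{proof}
Let $v$ be uniform in $A$, and let $I$ be an independent uniform $k$-subset of $[n]$.
Let $\pi_I(v)$ be the fraction of $A$ that agrees with $v$ on $I$.
We claim that
\begin{equation}\label{eq:sample}
\Pr[\pi_I(v)>\theta]\le3\cdot2^{-ck}.
\end{equation}
This suffices. For fixed $I$, the number of sign patterns on $I$ that carry more than a $\theta$ fraction of $A$ is at most $\Pr_v[\pi_I(v)>\theta]/\theta$, and $w$ picks each pattern with probability $2^{-k}$.

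Let $p_j(v)$ be the conditional probability of $v_j$ given $v_1,\dots,v_{j-1}$, and let $a_j=-\log p_j\ge0$.
Then $\sum_ja_j=\log|A|\ge(1-\delta)n$.
Choose $\Lambda\ge1$ with $\log(1+2^{-\Lambda})\le\gamma/12$.
We discard three events.

First, given $v_1,\dots,v_{j-1}$, at most one value of $v_j$ has probability $p<2^{-\Lambda}$.
For that value $p\,(2^{-\Lambda}/p)^{1/2}\le2^{-\Lambda}$.
So the conditional mean of $2^{(a_j-\Lambda)_+/2}$ is at most $1+2^{-\Lambda}$.
Markov's inequality gives
\[
\Pr\Bigl[\sum_j(a_j-\Lambda)_+>\gamma n/3\Bigr]\le2^{-\gamma n/6}(1+2^{-\Lambda})^n\le2^{-\gamma n/12}.
\]

Second, fix $v$ outside this event.
The numbers $\min\{a_j,\Lambda\}$ lie in $[0,\Lambda]$ and have average at least $1-\delta-\gamma/3$.
Hoeffding's inequality for sampling without replacement \cite{Hoe} gives
\[
\Pr_I\Bigl[\sum_{j\in I}a_j<(1-\delta-2\gamma/3)k\Bigr]\le\exp\bigl(-2\gamma^2k/(9\Lambda^2)\bigr).
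\]

Third, for fixed $I$,
\[
\E_v\Bigl[\pi_I(v)\,2^{\sum_{j\in I}a_j}\Bigr]=\sum_{v\in A}\pi_I(v)\prod_{j\notin I}p_j(v)\le1 .
\]
Indeed, for each fixed pattern on $I$ the products sum to at most $1$, as one sees by summing out the coordinates from last to first. The values of $\pi_I$ on the patterns also sum to $1$.
Hence $\pi_I(v)\le2^{\gamma k/3-\sum_{j\in I}a_j}$, except with probability $2^{-\gamma k/3}$.

Outside the three events $\pi_I(v)\le\theta$. Since $k\le n$, this proves \eqref{eq:sample}.
\end{proof}

A verifier chooses its sets after it sees the network.
The next lemma therefore treats a whole family at once.

\begin{lemma}[Removing heavy regions]\label{lem:clean}
Let $\eta,\theta>0$, and let $C_1,\dots,C_M$ be independent random subsets of $\Omega$.
Assume $\Pr[\mu(A\cap C_i)>\theta\mu(A)]\le p$ for all $i$ and every fixed $A$ with $\mu(A)\ge\eta$.
Let $\cA$ be a fixed family of subsets of $\Omega$, and let $t$ be an integer with
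\[
t\ge2e(n+1)Mp,\qquad t\ge\log|\cA|+n .
\]
With probability at least $1-2^{-n}$, from every $A\in\cA$ one can remove fewer than $t$ of the sets $C_i$ so that the remainder $A^\circ$ satisfies
\[
\mu(A^\circ)<\eta\qquad\text{or}\qquad\mu(A^\circ\cap C_i)\le2\theta\mu(A^\circ)\ \text{ for all }i.
\]
\end{lemma}

\begin{proof}
Put $A_0=A$ and proceed in rounds $r=0,1,\dots$
If $\mu(A_r)<\eta$, stop with $A^\circ=A_r$. Otherwise let
\[
J_r=\{i:\mu(A_r\cap C_i)>\theta\mu(A_r)\},\qquad A_{r+1}=A_r\setminus\bigcup_{i\in J_r}C_i .
\]
If $\mu(A_{r+1})\ge\mu(A_r)/2$, stop with $A^\circ=A_{r+1}$.
In either case $A^\circ$ has the required property.
The sets $J_r$ are disjoint.
A round that does not stop halves the measure, so $J_r$ is defined only for $r\le n$.

Suppose at least $t$ indices are removed, and keep the first $t$.
They form disjoint sets $J'_0,\dots,J'_n$ of total size $t$ with the following property.
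For $i\in J'_r$, the set $A$ minus the $C_j$ with $j\in J'_0\cup\dots\cup J'_{r-1}$ has measure at least $\eta$, and $C_i$ contains more than a $\theta$ fraction of it.

Fix $A$ and the index sets, and expose the $C_i$ round by round. The property has probability at most $p^t$.
There are at most $\binom Mt(n+1)^t$ choices of index sets.
So the total failure probability is at most
\[
|\cA|\bigl(e(n+1)Mp/t\bigr)^t\le|\cA|\,2^{-t}\le2^{-n}.\qedhere
\]
\end{proof}

\subsection{The weight}

Let $0\le\sigma\le1-\varepsilon$ and $s=2^{\sigma k}$, and let $|\cF|\le2^s$.
Let $\cA$ consist of all intersections of at most $n+1$ sets, each a line or the complement of a line.
The empty intersection is $\Omega$.
Then $\log|\cA|\le(n+1)(s+2)$. Put
\[
\gamma=\varepsilon/3,\qquad\delta=1-\sigma-2\gamma\ge\varepsilon/3,\qquad\eta=2^{-\delta n},\qquad\kappa=\frac1{4n}.
\]
Note that $(1-\kappa)^{n+1}\ge1/2$. Also $n\ge k\ge C$, so we may assume that $n$ is large in terms of $\varepsilon$.

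\begin{proposition}[An almost subadditive weight]\label{prop:weight}
Let $C$ be large enough, $C\log n\le k\le n$, and $W\sim\mathcal W(n,k)$.
With probability at least $1-2^{-n}$ there are sets $A^\circ\subseteq A$, for $A\in\cA$, such that $\nu(A):=\mu(A^\circ)$ has the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=24pt]
\item $\nu(\Omega)\ge1/2$.
\item If $A$ lies in a region of $W$, then $(1-\kappa)\nu(A)\le\eta$.
\item If $A,A_1,A_2\in\cA$ and $A\subseteq A_1\cup A_2$, then $(1-\kappa)\nu(A)\le\mu\bigl(A\cap(A_1^\circ\cup A_2^\circ)\bigr)+\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:sample} gives the hypothesis of Lemma~\ref{lem:clean} with $\theta=2^{-(\sigma+\gamma)k}$ and $p=3\cdot2^{-k-ck}/\theta$.
Choose $C$ so that $2^{ck}$ and $2^{\gamma k}$ are both at least $1100n^3$.
Put $t=\lfloor1/(16n\theta)\rfloor$, so that $t\ge1/(32n\theta)$. Then
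\[
2e(n+1)Mp=\frac{6en(n+1)2^{-ck}}{\theta}\le t,
\qquad
\log|\cA|+n\le\frac{2^{\gamma k}s}{32n}\le t .
\]
Let $A^\circ$ be the remainders given by Lemma~\ref{lem:clean}.

Each region has measure $2^{-k}\le\theta$, so $\nu(\Omega)\ge1-t\theta\ge1/2$.
If $\nu(A)<\eta$, then (b) and (c) are immediate.
Otherwise any $2t$ regions cover at most a fraction $4t\theta\le\kappa$ of $A^\circ$.
This rules out the hypothesis of (b).
For (c), delete from $A^\circ$ the regions that were removed from $A_1$ or from $A_2$.
What is left lies in $A\cap(A_1^\circ\cup A_2^\circ)$.
\end{proof}

Consider a binary tree of sets from $\cA$ in which each inner set lies in the union of its two children.
Suppose it has root $A$, height at most $h$, and $N$ leaves. Induction with (c) gives
\begin{equation}\label{eq:tree}
(1-\kappa)^h\nu(A)\ \le\ \sum_{\text{leaves }A'}\nu(A')+(N-1)\eta .
\end{equation}

\subsection{The matching bounds}

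\begin{proof}[Proof of Theorem~\ref{thm:law}\,(i)]
Every accepting run reads a unit, so we may assume $\sigma\le1-\varepsilon$.
Apply Proposition~\ref{prop:weight} to the language of Lemma~\ref{lem:states}.
Let $T_0,\dots,T_\tau$ be a sweep. We may assume $\tau\le2^n$.

Bisect the interval $[0,\tau]$ repeatedly, and attach the set $T_j\setminus T_i\in\cA$ to the interval $[i,j]$.
For $i<l<j$ we have
\[
T_j\setminus T_i\subseteq(T_j\setminus T_l)\cup(T_l\setminus T_i).
\]
We obtain a tree with root $\Omega$, height at most $n$, and $\tau$ leaves. Each leaf lies in a region.
By \eqref{eq:tree}, (a) and (b),
\[
\tfrac14\le(1-\kappa)^{n+1}\nu(\Omega)\le2\tau\eta .
\]
Hence $\tau\ge2^{\delta n}/8\ge2^{(1-\sigma-\varepsilon)n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}\,(ii)]
Call the last $m=\lceil(\sigma-\varepsilon/2)n\rceil$ coordinates free.
Fixing the other coordinates splits $\Omega$ into $2^{n-m}$ cells.
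Call a unit \emph{narrow} if at most $(\sigma-\varepsilon/4)k$ of its nonzero entries are in free coordinates.
For large $C$, Hoeffding's inequality shows that a unit is narrow with probability at least $0.9$.
Its signs are independent of its support.
So the narrow units cover $\Omega$, except with probability at most $2^ne^{-0.9n}$.

For a fixed cell, the expected number of narrow units whose regions meet it is at most $E=n2^{(\sigma-\varepsilon/4)k}$, and $E\ge n$.
By Chernoff's bound this number exceeds $6E$ with probability at most $2^{-6E}$.
So, with probability $1-2^{-\Omega(n)}$, every cell is covered by at most $6E$ regions.

The verifier stores the index of the current cell and a list of at most $6E$ units that it has read.
When their regions cover the cell, it erases the list and moves to the next cell.
It accepts after the last cell, so it is sound.
Its memory is $O(nE)\le2^{\sigma k}$.
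Its time is at most $2^{n-m}\cdot6E\le2^{n-m+k}\le2^{(1-\sigma+\varepsilon)n}$.
\end{proof}

\section{Core result II}\label{sec:core2}

A lemma that is used twice may be counted twice in \eqref{eq:tree}.
The weight could then double at every level, which would give nothing beyond depth $n$.
We avoid this by charging disjoint sets to disjoint parts of a lemma.

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Assume the conclusion of Proposition~\ref{prop:weight}.
Put $h=\lfloor\delta n/2\rfloor$ and $\beta=2^h\eta\le2^{-\delta n/2}$.
Let $a_r$ be the largest value of $\nu$ on a line of the derivation with depth at most $rh$.
By (b), $a_0\le2\beta$. We claim that
\begin{equation}\label{eq:band}
a_{r+1}\le2Sa_r+4\beta .
\end{equation}

Let $T$ be a line of depth at most $(r+1)h$.
We grow a tree of pairs $(A,U)$, where $U$ is a line of the derivation and $A\subseteq U$.
The root is $(T,T)$.
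If $U$ has depth greater than $rh$ and premises $U_1,U_2$, give $(A,U)$ the children
\[
(A\cap U_1,\ U_1)\qquad\text{and}\qquad(A\setminus U_1,\ U_2).
\]
The tree has height at most $h$, so all its sets $A$ belong to $\cA$.
The sets at the leaves partition $T$.

At a leaf $(A,U)$, property (c) with $A_1=A_2=U$ gives $(1-\kappa)\nu(A)\le\mu(A\cap U^\circ)+\eta$.
By disjointness, the terms $\mu(A\cap U^\circ)$ with a common $U$ sum to at most $\nu(U)\le a_r$.
There are at most $S$ lines $U$ and at most $2^h$ leaves. With \eqref{eq:tree} we get
\[
(1-\kappa)^{h+1}\nu(T)\le Sa_r+2\beta .
\]
This proves \eqref{eq:band}.

By induction, $a_r\le2\beta(4S)^r$.
Take $r=\lceil D/h\rceil$. The last line is $\Omega$, so (a) gives
\[
r\log(4S)\ge\delta n/2-2\ge\delta n/4 .
\]
Since $h\ge\delta n/4$, we have $r\le4(n+D)/(\delta n)$.
The theorem follows from $\delta\ge\varepsilon/3$.
\end{proof}

\section{Core result III}\label{sec:core3}

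Theorem~\ref{thm:lift} transfers the hardness of any decision-tree problem to all bounded-memory verifiers.
We can then choose the problem so that a short certificate exists.

\subsection{The lifting theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lift}\,(i)]
Let $\cF$ be the language of Lemma~\ref{lem:states}.
Put $r=n(s+n+1)$ and $B=32n^3r$.
We must show that every sweep has length $\tau\ge(q/B)^{\dt(G)}/8$.
We may assume $B\le q$ and $\tau\le2^n$.

Any variable of a CNF has a value that lowers $\dt$ by at most one.
Fix a rule that chooses such a value after each partial assignment to $G$.
A partial assignment built by this rule falsifies a clause only if it sets at least $\dt(G)$ variables.

\emph{Positions and successors.}
A \emph{position} is a triple $(R,I,\alpha)$.
Here $I\subseteq[m]$, the assignment $\alpha\in\{-1,1\}^I$ is built by the rule, and $R\subseteq\Omega$ is nonempty and constant on the blocks in $I$.
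We also require
\begin{equation}\label{eq:spread}
\Pr_{v\in R}[v^K=a]\le B^{-|K|}\qquad\text{for all }K\subseteq[m]\setminus I\text{ and all }a,
\end{equation}
where $v^K=(v^i)_{i\in K}$. The initial position is $(\Omega,\emptyset,\emptyset)$.

Given a position and a line $T$, let $R^*$ be the larger of $R\cap T$ and $R\setminus T$.
Start with $Z=R^*$, and repeat the following while $|Z|>(1-1/n)|R^*|$.
Choose an inclusion-maximal $K\subseteq[m]\setminus I$, possibly empty, for which some set $P=\{v\in Z:v^K=a\}$ has $|P|\ge B^{-|K|}|Z|$.
Extend $\alpha$ to $\alpha'$ on $I\cup K$ by the rule.
Declare $(P,I\cup K,\alpha')$ a \emph{successor}, and delete $P$ from $Z$.
Break all ties in a fixed way.

By maximality of $K$, each successor satisfies \eqref{eq:spread}. Moreover
\begin{equation}\label{eq:size}
|P|\ge\tfrac12(1-1/n)B^{-|K|}|R| .
\end{equation}
The union $U$ of the sets $P$ has at least $|R|/(2n)$ points.
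Nothing so far depends on the tables.

\emph{Some successor agrees with the tables.}
Call a successor \emph{correct} if $g_i(v^i)=\alpha'_i$ for all $i\in K$ and $v\in P$.
Fix a position and a line.
For $v\in U$, write $K(v)$ and $\alpha'(v)$ for the data of the successor that contains $v$. Put
\[
Y(g)=\E_{v\in U}\prod_{i\in K(v)}\bigl(1+\alpha'_i(v)\,g_i(v^i)\bigr).
\]
If no successor is correct, then $Y(g)=0$.
Expanding the products gives
\[
Y=1+\sum_{\emptyset\ne L\subseteq[m]\setminus I}Y_L,\qquad Y_L=\sum_a c_{L,a}\prod_{i\in L}g_i(a_i),
\]
where $|c_{L,a}|\le\Pr_{v\in U}[v^L=a]\le2nB^{-|L|}$ by \eqref{eq:spread}.
The table entries are independent uniform signs, and $\sum_a|c_{L,a}|\le1$.
Hence $\|Y_L\|_2^2\le2nB^{-|L|}$.

Bonami's inequality states that a polynomial $F$ of degree $d$ in independent uniform signs satisfies $\|F\|_r\le(r-1)^{d/2}\|F\|_2$ for $r\ge2$ \cite[Theorem~9.21]{OD}.
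It gives
\[
\|Y_L\|_r\le(2nr/B)^{|L|/2}=(4n)^{-|L|},
\qquad
\|Y-1\|_r\le\Bigl(1+\frac1{4n}\Bigr)^m-1<\frac12 .
\]
By Markov's inequality, $\Pr[Y=0]\le2^{-r}$.

A step chooses one of at most $2^s$ lines and one of at most $2^n$ successors.
So at most $2^{(s+n)n}$ pairs of a position and a line can occur in the first $n$ steps from the initial position.
With probability at least $1-2^{-n}$, each of these pairs has a correct successor.
Fix such tables.

\emph{Search along the sweep.}
Let $T_0,\dots,T_\tau$ be a sweep for $G_g$.
We keep an interval $[i,j]$ and a position with $R\subseteq T_j\setminus T_i$, starting from $[0,\tau]$ and the initial position.
If $j>i+1$, let $l=\lfloor(i+j)/2\rfloor$ and pass to a correct successor for the line $T_l$.
Its set lies in $T_l\setminus T_i$ or in $T_j\setminus T_l$. Keep the corresponding half of the interval.

After $h\le\lceil\log\tau\rceil\le n$ steps, $R$ lies in one region of $G_g$.
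This region fixes the blocks of some clause of $G$.
By \eqref{eq:spread}, these blocks belong to $I$.
All successors were correct, so $\alpha$ falsifies the clause. Hence $|I|\ge\dt(G)$.
By \eqref{eq:size} and $(1-1/n)^n\ge1/4$,
\[
q^{m-|I|}\ \ge\ |R|\ \ge\ \tfrac14\,2^{-h}B^{-|I|}q^m .
\]
Therefore $2\tau\ge2^h\ge(q/B)^{\dt(G)}/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}\,(ii)]
Divide $\{-1,1\}^b$ into $q/s_0$ groups of size $s_0$.
Follow an optimal decision tree for $G$.
When it queries variable $i$, branch on the group of $v^i$ and then on $g_i(v^i)$.
The new tree has at most $(2q/s_0)^{\dt(G)}$ leaves.
At a leaf a clause is falsified, and each of its blocks has at most $s_0$ possible values.
So at most $s_0^{\,\omega}$ regions cover the leaf.

Visit the leaves in depth-first order, and read the regions of each leaf in lexicographic order.
Take as the current line the union of the finished leaves and the covered part of the current leaf.
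It is determined by the current path, the $s_0$ table entries of each group on that path, and the last unit read.
This takes $O(n(s_0+n))$ bits. Apply the converse part of Lemma~\ref{lem:states}.
\end{proof}

\subsection{Stronger inference does not replace memory}

\begin{corollary}[A trade-off for every verifier]\label{cor:trade}
For every $c\ge1$ and infinitely many $n$ there is a distribution on safe lists $W$ of length $n^{O(1)}$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=24pt]
\item Every $W$ has a resolution refutation of length $n^{O(1)}$ whose clauses have $O(\log n)$ literals.
\item Every sound verifier with memory $n^c$ needs time $2^{\Omega(n/\log n)}$, with probability at least $1-2^{-n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
There are acyclic graphs with $m$ vertices, one sink, in-degree at most two, and pebbling number $\Omega(m/\log m)$ \cite{PTC}.
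The pebbling formula $G$ of such a graph says that a vertex is true if all its predecessors are true, and that the sink is false.
Its resolution depth, which equals $\dt(G)$, is at least the pebbling number up to an additive constant \cite{Urq,Chan}.

Take $b=\ell\lceil\log m\rceil$ with $\ell=\lceil2c\rceil+12$, and let $W=G_g$.
For large $m$ we have $32n^4(n^c+n+1)\le m^{c+5}\le\sqrt q$.
Theorem~\ref{thm:lift} gives time at least $q^{\dt(G)/2}/8=2^{\Omega(m)}$. This proves (ii).

For (i), treat the vertices in topological order.
For each $a$ with $g_i(a)$ false, we derive the clause that excludes $\{v^i=a\}$.
Split this subcube according to the blocks of the predecessors of $i$.
Each of the at most $q^2$ pieces is a region of $W$ or lies in a subcube that is already excluded.
Resolution merges the pieces in $O(q^2)$ steps.
At the sink, the true values are excluded by regions of $W$, and $O(q)$ further steps give the empty clause.
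The length is $O(mq^3)$, and no clause has more than $3b$ literals.
\end{proof}

\begin{remark}[Tree-like against dag-like]
By Lemma~\ref{lem:tree}, the bound in (ii) holds for tree-like derivations whose lines have $n^{c-1}/2$ bits.
So, for each fixed polynomial bound on line size, tree-like Frege does not simulate dag-like Frege. It does not even simulate resolution.
\end{remark}

\begin{remark}[Constant width]
Split each block into $\ell$ digits and encode each digit by indicator variables.
Use prefix variables to express in width three that each digit has a value.
The formula now has $N=O(m^2)$ variables and width $3\ell$, and it still has a polynomial resolution refutation.
Restrict all lines to the intended encodings of points of $\Omega$. The added clauses exclude no such point.
So memory $N^{c/2}$ forces time $2^{\Omega(\sqrt N)}$.
\end{remark}

\section{Failure modes and a barrier}\label{sec:failure}

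\subsection{Counting affine pieces is not enough}

The list $W=(e_1,-e_1)$ gives $f_W(x)=1+\sum_{j\ge2}(1-|x_j|)$.
This network has $2^{n-1}$ affine pieces, and two reads verify it.
A lower bound must therefore control what a lemma can summarize. Lemma~\ref{lem:clean} supplies that control.

\subsection{The role of each assumption}

Assumption (A2) cannot be dropped. A verifier with $O(nM)$ bits stores the network and accepts in time $M$, because computation is free.
For the same reason, the upper bounds in Theorems~\ref{thm:law} and~\ref{thm:lift} count reads and are not running times.
They show that the lower bounds are sharp in this model.

Assumption (A4) cannot be dropped. A language made for one safe list has a sweep of length $M$.

Assumption (A3) asks that acceptance be justified by the units read, whichever units they are.
It holds whenever each state expresses a valid consequence of those units.
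It excludes algorithms whose correctness depends on finding the same unit at the same address twice, when that unit has not been stored.
It also excludes randomized checks with a positive soundness error.

\subsection{What is not proved}

Our bounds are exponential in the input dimension, and hence in a fixed power of the number of units.
They are not exponential in the number of units itself.
They do not apply to all algorithms.
For derivations of unrestricted memory and unrestricted depth we prove no superpolynomial bound.
Corollary~\ref{cor:trade} shows that hardness for bounded memory does not by itself imply such a bound.

\section{Worked examples}\label{sec:examples}

Fix $c$ and $\varepsilon$. Let $W\sim\mathcal W(n,k)$, where $k$ is a large enough multiple of $\log n$.
The lower bounds below hold with probability at least $1-2^{-n}$.

\subsection{Example: risk under distribution shift}

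\begin{example}
Give $[-1,1]^n$ the $\ell_\infty$ norm, and use the loss $\min\{1,(1-f(x))_+\}$ with a constant label.
Let $\risk_Q(f)$ be its mean under $Q$.
Fix any training law $P$ and any radius $\rho\in(0,2]$, and put
\[
\risk^*(f)=\sup\{\risk_Q(f):\ Q\text{ is within $1$-Wasserstein distance $\rho$ of }P\}.
\]
By Lemma~\ref{lem:cover}, a safe network has $\risk^*=0$.
An unsafe network has $\risk^*\ge\rho/2$: take $Q=(1-\rho/2)P+(\rho/2)\delta_v$ for an uncovered vertex $v$.
So a sound certifier of $\risk^*<\rho/2$ is a sound verifier.
With memory $n^c$ it needs time $2^{(1-\varepsilon)n}$ on $f_W$, although with high probability the true worst-case risk is zero.
\end{example}

\subsection{Example: branch and bound}

\begin{example}
Let $d=n^c\ge n$.
Consider a branching tree of depth at most $d$ that splits along sets from a fixed family of size $2^d$.
For suitable $c$, this includes input splits, ReLU phase splits, and polynomial inequalities of any fixed degree with arbitrary real coefficients.

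Each leaf is closed by a convex relaxation in dimension $d$.
Precisely, there are a map $\varphi\colon\Omega\to\R^d$ and convex sets $K_w$, $w\in W$, with empty intersection, such that $K_w$ contains $\varphi(v)$ for every vertex $v$ of the leaf outside $C_w$.
These objects may depend on the leaf and on the whole network.
Linear relaxations and fixed-level Lasserre relaxations of the constraints $\langle w,x\rangle\le\|w\|_1-1$ have this form.

By Helly's theorem, some $d+1$ of the sets $K_w$ have empty intersection. So $d+1$ regions cover the leaf.
Depth-first search over $N$ leaves is then a sweep of length at most $(d+1)N$, with lines of $O(d^2)$ bits.
Theorem~\ref{thm:law} gives $N\ge2^{(1-\varepsilon)n}$.
\end{example}

\subsection{Example: proof systems}

\begin{example}
View $W$ as a random CNF of polynomial size.
Fix any sound refutation system that works on a blackboard and downloads one clause at a time, such as Frege or extended Frege.
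Blackboards of $n^c$ bits are the states of a sound verifier.
So refutations in total space $n^c$ have length at least $2^{(1-\varepsilon)n}$, whether or not they reuse lemmas.

Next fix any semantic system with $n^c$-bit lines and two premises per inference.
Its tree-like refutations have length at least $2^{(1-\varepsilon)n}$, by Lemma~\ref{lem:tree}.
Its dag-like refutations of depth $n^{2-\varepsilon}$ have length $2^{\Omega(n^\varepsilon)}$, by Theorem~\ref{thm:depth}.
This covers threshold proofs of every fixed degree, resolution over parities, and proofs whose lines are circuits of a fixed polynomial size.
\end{example}

\section{Conclusion}

On random sparse networks, a sound verifier with memory $M^\sigma$ needs $2^{(1-\sigma\pm\varepsilon)n}$ reads.
Input splitting attains this exponent, and no abstract domain improves it.
Unlimited reuse of short lemmas cannot give polynomial proofs until the inference depth is nearly quadratic.
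On lifted networks, resolution with enough memory is exponentially faster than every verifier with memory $n^c$.

One question remains open.
Does the lower bound for random networks hold for derivations of arbitrary depth, in every language with $n^c$-bit lines?

\end{document}
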